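\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\ub}{\bar u}
\newcommand{\ths}{\theta^{*}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\eqdef}{\stackrel{\operatorname{def}}{=}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Concentration inequalities for concave random fields}
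\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the supremum of a sum of $n$ independent smooth concave random fields whose Hessians have only two moments. With exponentially high probability, this supremum exceeds the value of the field at a deterministic point by at most half the squared score plus a small remainder. The remainder does not involve the ambient dimension. It is governed by an intrinsic dimension $\pp$, the $L^2$ norm of the Laplacian of one summand. Under a mild moment condition on the score and one more derivative of the mean and the covariance, we show that the two-sided remainder has order $\pp/\sqrt n+\pp^2/n$, which is optimal. Thus the Wilks expansion holds up to the critical dimension $n^{2/3}$. The main tool is a dimension-free lower tail inequality for sums of arbitrary random convex functions. As an application we treat penalised regression with a heavy-tailed design.
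\end{abstract}

\section{Introduction}

The optimal value of a random optimisation problem appears in statistics as the likelihood ratio, in machine learning as the training error, and in stochastic programming as the sample average approximation. In a regular problem of fixed dimension, it exceeds the value of the criterion at the population maximiser by about half the squared norm of the standardised score. This is the Wilks expansion. \citet{BS} proposed a non-asymptotic version for smooth random fields, in which the excess is bounded by half an intrinsic dimension plus a deviation term of chi-squared type. They require exponential moments of the gradient at every point, one matrix controlling all these moments, and an ambient dimension below the sample size. This raises three questions: which moments are needed, which dimension matters, and how large that dimension may be.

Partial answers are known. For concave criteria of fixed dimension, second moments suffice; see \citet{Ni}, \citet{HP} and \citet{Br}. In growing dimension the general theory asks for more. \citet{S12,S17} assumes exponential moments for the derivatives of the field and obtains the remainder $\pp^{3/2}/\sqrt n$, where $\pp$ is the dimension or an effective dimension. This is below the fluctuation scale $\sqrt{\pp}$ only if $\pp=o(n^{1/2})$. For exponential families \citet{Po} reached $\pp=o(n^{2/3})$. There the random part of the field is linear in the parameter, as it is in \citet{S22}. \citet{BM} prove concentration of the excess around its mean for bounded contrasts, and \citet{OB} bound the risk up to a constant factor for self-concordant losses with sub-Gaussian design. For fields with sub-Gaussian increments, the comparison theorem of \citet{vH} gives dimension-free bounds, again up to a constant factor.

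In this note we answer the three questions for sums of independent concave fields. Two moments of the Hessian at each point are enough. The relevant dimension is the size of the trace of this Hessian, and its leading directions may change arbitrarily from point to point. The critical dimension is $n^{2/3}$, as for exponential families. We assume no linear predictor structure, no self-concordance and no entropy bound.

The proofs rest on a lower tail inequality for sums of nonnegative convex functions. For quadratic forms such an inequality is due to \citet{Ol}. That nonnegativity can replace tail assumptions is also the idea of the small-ball method \citep{Me}, and \citet{CLY} exploit it for Bregman divergences. Our argument writes a convex function as a telescoping sum of tangent planes at Gaussian perturbations of the point. Convexity allows every term of this sum to be truncated.

\section{Main setup}

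Let $X=(X_1,\dots,X_n)$ have independent identically distributed components in a Polish space, and let
\[
G(X,\theta)=\sum_{i=1}^n g(X_i,\theta)-\tfrac12|\Gamma\theta|^2,\qquad \theta\in\R^N .
\]
Here $g$ is measurable, each $g(x,\cdot)$ is concave and twice continuously differentiable, and $\Gamma$ is a fixed matrix, possibly zero. The ambient dimension $N$ is arbitrary. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$.

We suppose that $g(X_1,\theta)$ and its first two derivatives are integrable, that $M(\theta)\eqdef\E G(X,\theta)$ has a maximiser $\ths$, and that $D_0^2\eqdef-\E\nabla^2G(X,\ths)$ is positive definite. We study the excess
\[
Z\eqdef\sup_{\theta\in\R^N}G(X,\theta)-G(X,\ths).
\]
Introduce local coordinates $\theta(u)\eqdef\ths+\sqrt n\,D_0^{-1}u$, and the standardised scores and Hessians
\[
S_i\eqdef\sqrt n\,D_0^{-1}\bigl\{\nabla g(X_i,\ths)-\E\nabla g(X_i,\ths)\bigr\},\qquad
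H_i(u)\eqdef-nD_0^{-1}\nabla^2g(X_i,\theta(u))D_0^{-1}\succeq0 .
\]
Put
\[
\xi\eqdef D_0^{-1}\nabla G(X,\ths)=\frac1{\sqrt n}\sum_{i=1}^nS_i,\qquad
Q(u)\eqdef\frac{M(\ths)-M(\theta(u))}{n}-\frac{|u|^2}{2}.
\]
Fix $K\ge1$ and $\pp\ge1$. Our two basic assumptions are the following.
\begin{description}
\item[$(V\!H)$] \textit{For every $u\in\R^N$ and every unit vector $e$,}
\[
\|e^\top H_1(u)e\|_2\le K,\qquad \|\tr H_1(u)\|_2\le K\pp .
\]
\item[$(M)$] \textit{For every $u$ it holds $\|\nabla^2Q(u)\|\le K|u|$.}
\end{description}
The second order results need two more.
\begin{description}
\item[$(V\!S)$] \textit{The matrix $\BB\eqdef\Var(\xi)=\Var(S_1)$ satisfies $\|\BB\|\le K$, and $\|S_1\|_5\le K\sqrt{\pp}$.}
\item[$(M\!C)$] \textit{Let $\kappa(u)\eqdef\tr\BB-\tr\bigl[D_0^{-2}\Cov\{\nabla G(X,\theta(u)),\nabla G(X,\ths)\}\bigr]$. There are a trilinear form $\mathcal T$ and a vector $a_0$ such that for every $u$}
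\[
|Q(u)-\mathcal T(u,u,u)|\le K|u|^4,\qquad |\kappa(u)-\ip{a_0}{u}|\le K\pp|u|^2 .
\]
\end{description}

\paragraph{Discussion}
We call $\pp$ the intrinsic dimension. The first bound in $(V\!H)$ implies the second one with $\pp=N$, but with a penalty $\pp$ can be much smaller. Both bounds are pointwise in $u$: there is no supremum under the expectation, and no matrix of small trace has to dominate all the Hessians. They are, however, required on the whole space. Conditions $(M)$ and $(M\!C)$ are Taylor bounds at $\ths$ for the mean and the covariance of the field. They put no condition on higher derivatives of its paths.

Below, $c$ and $C$ are positive constants depending on $K$ only, unless stated otherwise.

\section{Main results}

\begin{theorem}\label{Tmain}
Assume $(V\!H)$, $(M)$, $(V\!S)$ and $(M\!C)$. Let $x>0$, $\pp+x\le z\le cn$ and $\Lambda\ge1$. Then
\begin{equation}\label{main}
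\P\Bigl(Z>\frac{\tr\BB}{2}+C\Bigl(\frac{\pp^2}{n}+\sqrt{\Lambda zx}\Bigr),\ \ |\xi|^2\le z,\ \ \Bigl\|\frac1n\sum_{i=1}^nS_iS_i^\top\Bigr\|\le\Lambda\Bigr)\le2e^{-x}.
\end{equation}
In particular, if $\log\E\exp\ip{v}{S_1}\le Kv^\top\BB v$ for all $v$, then for $\pp+x\le cn$
\begin{equation}\label{mainsg}
\P\Bigl(\sup_\theta G(X,\theta)>G(X,\ths)+\frac{\tr\BB}{2}+C\Bigl(\frac{\pp^2}{n}+\sqrt{\pp x}+x\Bigr)\Bigr)\le4e^{-x}.
\end{equation}
\end{theorem}

So a tail condition is needed only for the gradient at the single point $\ths$. Theorem~\ref{Tmain} follows from two statements that compare $Z$ with $|\xi|^2/2$. The first one uses neither $(V\!S)$ nor $(M\!C)$.

\begin{theorem}\label{Tfirst}
Assume $(V\!H)$ and $(M)$. Let $x>0$ and $\pp+x\le z\le cn$. With probability at least $1-e^{-x}$ the following holds. If $|\xi|^2\le z$, then the supremum of $G$ is attained, every maximiser $\tht$ satisfies $|D_0(\tht-\ths)|^2\le16z$, and
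\[
Z\le\tfrac12|\xi|^2+Cz\sqrt{z/n}.
\]
\end{theorem}

\begin{theorem}\label{Tsecond}
Assume $(V\!H)$, $(M)$, $(V\!S)$ and $\pp\le cn$. There is an event $\Omega$ with $\P(\Omega)\ge1-C\pp^2/n^2$ on which the supremum of $G$ is attained, and any measurable maximiser $\tht$ satisfies
\begin{equation}\label{fisher}
\E\bigl[\,|D_0(\tht-\ths)-\xi|^2\,\Ind_\Omega\bigr]\le C\pp^2/n .
\end{equation}
If $(M\!C)$ holds as well, then
\begin{equation}\label{wilks}
\E\bigl[\,\bigl|Z-\tfrac12|\xi|^2\bigr|\,\Ind_\Omega\bigr]\le C\Bigl(\frac{\pp}{\sqrt n}+\frac{\pp^2}{n}\Bigr).
\end{equation}
\end{theorem}

For fixed $K$, it follows that $2Z=|\xi|^2+o_P(\sqrt{\pp})$ whenever $\pp=o(n^{2/3})$. By \eqref{fisher} and $(M)$, the excess risk $M(\ths)-M(\tht)$ equals $|\xi|^2/2+o_P(\pp)$ whenever $\pp=o(n)$.

The key tool needs no smoothness. Let $\gamma$ be a standard Gaussian vector in $\R^N$, independent of the data. For a convex function $R$ define its Jensen gap
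\[
J_tR(\theta)\eqdef\E_\gamma R(\theta+t\gamma)-R(\theta).
\]

\begin{theorem}\label{Tlower}
Let $R_1,\dots,R_n:\R^N\to[0,\infty)$ be independent random convex functions and let $\pp\ge1$. Let $w$ be a positive function on $(0,\pp^{-1/2}]$ with $w(t)/t$ nondecreasing, and let $b\ge w(\pp^{-1/2})$. Suppose that for $|\theta|\le1$ and $0<t\le\pp^{-1/2}$
\[
\sum_{i=1}^n\E R_i(\theta)^2\le b^2,\qquad \sum_{i=1}^n\E\{J_tR_i(\theta)\}^2\le w(t)^2 .
\]
Then for every $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{|\theta|\le1}\sum_{i=1}^n\bigl\{\E R_i(\theta)-R_i(\theta)\bigr\}\le C\Bigl(b\sqrt{\pp+x}+\int_0^{\pp^{-1/2}}\frac{w(t)}{t^2}\,dt\Bigr),
\]
where $C$ is an absolute constant.
\end{theorem}

The integral takes the place of an entropy integral. If $w(t)=b(t\sqrt{\pp})^{1+\alpha}$ with $\alpha>0$, it equals $b\sqrt{\pp}/\alpha$. Smooth functions as in $(V\!H)$ have $\alpha=1$, while the quantile regression loss with a bounded response density has $\alpha=1/2$.

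\paragraph{Sharpness}
In the examples below $N=\pp\le n/4$, $\Gamma=0$, and the $S_i$ are standard Gaussian.

\emph{Both terms in \eqref{wilks} are needed.} Let $g(X_i,\theta)=\ip{S_i}{\theta}-\ip{Y_i}{\theta}^2/2$, where $Y_i$ is standard Gaussian and independent of $S_i$. All four conditions hold with an absolute $K$, and $Q=\kappa=0$. Here $2Z$ is Hotelling's statistic, so
\[
2Z-|\xi|^2=|\xi|^2\,(n-\chi^2)/\chi^2,
\]
where $\chi^2$ is independent of $\xi$ and has $n-\pp+1$ degrees of freedom. The variable $n-\chi^2$ is asymptotically normal with mean $\pp-1$ and variance $2(n-\pp+1)$. Thus the remainder has exact order $\pp^2/n+\pp/\sqrt n$. The term $\pp^2/n$ cannot be removed from \eqref{mainsg}, and the threshold $n^{2/3}$ cannot be raised.

The inequality stated in \citet[Theorem~3.1]{BS} has no such term, and for this reason it does not hold in the whole range given there. The field $\sqrt n\ip{\xi}{\theta}-n|\theta|^2/2+n|\theta|^4/24$ on the unit ball satisfies the assumptions of that theorem with absolute constants and $\varepsilon=n^{-1/2}$. Its value at $\xi/\sqrt n$ is $|\xi|^2/2+|\xi|^4/(24n)$, which for $\pp=\lfloor n/4\rfloor$ exceeds $\pp/2$ by a multiple of $\pp$ with probability tending to one.

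\emph{Without $(M\!C)$ the remainder in Theorem~\ref{Tfirst} is exact.} Following the idea of an example of \citet{An}, take $g(X_i,\theta)=\ip{S_i}{\theta}-|\theta|+\log(1+|\theta|)$. The other three conditions hold, and maximising along the direction of $\xi$ gives $Z\ge|\xi|^2/2+|\xi|^3/(3\sqrt n)$.

\emph{Concavity is needed.} Let $g(X_i,\theta)=\ip{S_i}{\theta}-|\theta|^2/2-\epsilon_i\ip{Y_i}{\theta}^2/2$ with $S_i,Y_i,\epsilon_i$ independent. Let $Y_i$ be uniform on the sphere of radius $\sqrt{\pp}$, and let $\epsilon_i=\pm\sqrt n$ with probability $1/(2n)$ each and $\epsilon_i=0$ otherwise. The bounds in all four conditions hold with an absolute $K$. With probability at least $1/(2e)$ exactly one $\epsilon_i$ is nonzero and it is negative. Then $Z=\infty$ as soon as $\pp>\sqrt n$.

\paragraph{Applications (maximal eigenvalue)}
Let $A_1,\dots,A_n$ be independent identically distributed positive semidefinite matrices with $\|e^\top A_1e\|_2\le K$ for unit $e$ and $\|\tr A_1\|_2\le K\pp$. For $R_i(\theta)=\theta^\top A_i\theta$ we have $J_tR_i=t^2\tr A_i$. Theorem~\ref{Tlower} gives, with probability at least $1-e^{-x}$,
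\[
\lambda_{\max}\Bigl(\E A_1-\frac1n\sum_{i=1}^nA_i\Bigr)\le C\sqrt{\frac{\pp+x}{n}} .
\]
Up to the constant, this is the bound of \citet{Ol}, and its order is attained by Wishart matrices. His proof uses the fact that the Jensen gap of a quadratic form does not depend on $\theta$. For a general convex function the gap is itself a heavy-tailed random field. Theorem~\ref{Tlower} shows that the rate is nevertheless the same.

\paragraph{Applications (penalised regression)}
Let $X_i=(Y_i,\Psi_i)$ with $\Psi_i\in\R^d$ and $\Sigma=\E\Psi_1\Psi_1^\top\succ0$. For $\theta\in\R^{k\times d}$ and $\lambda\ge0$ let
\[
G(X,\theta)=-\sum_{i=1}^n\ell(Y_i,\theta\Psi_i)-n\lambda|\theta|^2/2 ,
\]
where $\ell(y,\cdot)$ is convex on $\R^k$. Suppose that for some $L$:
\begin{enumerate}
\item the Laplacian of $\ell(y,\cdot)$ and the operator norms of its third and fourth derivatives are at most $L$, and $\E\{|\nabla\ell(Y_1,\ths\Psi_1)|^5\mid\Psi_1\}\le L^5$;
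\item $\|\ip{v}{\Psi_1}\|_5\le L\|\ip{v}{\Psi_1}\|_2$ for all $v\in\R^d$;
\item $I_k\otimes(\Sigma+\lambda I)\preceq LD_0^2/n$.
\end{enumerate}
Then all four conditions hold with $K$ depending on $L$ only and
\[
\pp=1\vee\tr\{\Sigma(\Sigma+\lambda I)^{-1}\}.
\]
To see this, put $W_u=\sqrt nD_0^{-1}u\in\R^{k\times d}$ and $\nu=|(\Sigma+\lambda I)^{-1/2}\Psi_1|$, and let $C$ depend on $L$. Minkowski's inequality gives $\|W_u\Psi_1\|_5\le C|u|$ and $\|\nu\|_5\le C\sqrt{\pp}$. Also $|\sqrt nD_0^{-1}(a\otimes\Psi_1)|\le C|a|\nu$ for $a\in\R^k$. These bounds give $(V\!S)$. They give $(V\!H)$ because $e^\top H_1(u)e\le L|W_e\Psi_1|^2$ and $\tr H_1(u)\le C\nu^2$. Finally, the Taylor remainders in $(M)$ and $(M\!C)$ are at most
\[
C\sup_{|e|=1}\E|W_e\Psi_1|^2|W_u\Psi_1|,\qquad C\E|W_u\Psi_1|^4,\qquad C\E\bigl[|W_u\Psi_1|^2\nu|S_1|\bigr],
\]
and H\"older's inequality applies.

For $k=1$ this covers logistic and smooth robust regression, with or without a ridge penalty, under five moments of the design. The third assumption is then the curvature condition that also appears in \citet{OB}. The multiclass logistic loss satisfies the first assumption with an absolute $L$, and the third one holds automatically if $\lambda\ge\|\Sigma\|$. In this case our bounds do not depend on the number $k$ of classes. Here the pointwise form of $(V\!H)$ matters. If $\Psi_1$ contains an intercept, any two classes can be given probabilities close to $1/2$, so a matrix dominating all $\E H_1(u)$ has trace of order at least $k\tr\{\Sigma(\Sigma+\lambda I)^{-1}\}$.

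\section{Proof of the main results}

Put $f_i(u)\eqdef g(X_i,\ths)-g(X_i,\theta(u))+\{|\Gamma\theta(u)|^2-|\Gamma\ths|^2\}/(2n)$ and $F\eqdef\sum_if_i$. Then $F$ is convex, $F(0)=0$ and $Z=-\inf F$. Since $\nabla M(\ths)=0$,
\begin{equation}\label{fi}
f_i(u)=-\ip{S_i}{u}+R_i(u)+\tfrac12u^\top\Gamma_0u ,
\end{equation}
where $R_i\ge0$ is convex, $R_i(0)=0$, $\nabla R_i(0)=0$, $\nabla^2R_i=H_i$, and $\Gamma_0=I-\E H_1(0)$ satisfies $0\preceq\Gamma_0\preceq I$. With $\ub\eqdef\xi/\sqrt n$ and $\zeta_i\eqdef R_i-\E R_i$ we get
\begin{equation}\label{decomp}
F(u)=-\frac{|\xi|^2}{2}+\frac n2|u-\ub|^2+nQ(u)+\sum_{i=1}^n\zeta_i(u).
\end{equation}
Under $(V\!H)$ one may differentiate under the expectation, so $\nabla^2Q(u)=\E H_1(u)-\E H_1(0)$. Together with $(M)$ this gives
\begin{equation}\label{Qb}
\|\nabla^2Q(u)\|\le K(1\wedge|u|),\qquad|\nabla Q(u)|\le K|u|^2,\qquad|Q(u)|\le K|u|^3 .
\end{equation}
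We shall use the leave-one-out points $u_i\eqdef\ub-S_i/n$ and $u_{ij}\eqdef u_i-S_j/n$. Under $(V\!S)$, expanding the fourth power shows that
\begin{equation}\label{four}
\max\{\|\ub\|_4,\|u_1\|_4,\|u_{12}\|_4\}\le C\sqrt{\pp/n}.
\end{equation}

For a convex function $R$, let $T_y$ be its tangent plane at $y$, defined by the subgradient of least norm. Let $h_y(v)\eqdef R(y+v)-T_y(y+v)$. This function is convex and nonnegative, and $\E_\gamma h_y(t\gamma)=J_tR(y)$. Finally, $[a]_\tau\eqdef\max\{-\tau,\min\{a,\tau\}\}$.

\begin{proof}[Proof of Theorem~\ref{Tmain}]
We may assume $x\ge\log2$. Let $U$ be the centred ball of radius $\rho=4\sqrt{z/n}\le1$, and let $Z_U\eqdef-\min_UF$. By \eqref{fi}, $0\le Z_U\le\min\{Z,n|\ub|\}$. Using $|\ub|\le1+|\ub|^4$, Theorem~\ref{Tsecond} and \eqref{four}, we get
\begin{equation}\label{meanZ}
\E Z_U\le\E[Z\Ind_\Omega]+n\P(\Omega^c)+n\E|\ub|^4\le\frac{\tr\BB}{2}+C\Bigl(\frac{\pp}{\sqrt n}+\frac{\pp^2}{n}\Bigr).
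\end{equation}
Let $A$ be the intersection of the event in \eqref{main} with the event of Theorem~\ref{Tfirst}. On $A$ we have $Z=Z_U$ and, for all $u\in U$,
\[
\sum_i\{-f_i(u)\}_+^2\le\sum_i\ip{S_i}{u}^2\le16\Lambda z .
\]
Moreover $n\E f_1(u)^2\le Cn\rho^2\le Cz$ on $U$. If $\P(A)>e^{-x}$, Lemma~\ref{Lcoupling} gives
\[
\E[Z\mid A]\le\E Z_U+C\sqrt{\Lambda zx}.
\]
Since $\pp/\sqrt n\le2\sqrt{zx}$, this and \eqref{meanZ} contradict the definition of $A$ once the constant in \eqref{main} is large enough. Hence $\P(A)\le e^{-x}$, which proves \eqref{main}. For \eqref{mainsg} we may assume $x\ge1$. Take $z=C(\pp+x)$ and $\Lambda=C$, and use Lemma~\ref{Lscore}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tfirst}]
Let $\rho=4\sqrt{z/n}$. By Lemma~\ref{Lmom}, the functions $R_i(\rho\,\cdot)$ satisfy the assumptions of Theorem~\ref{Tlower} with $b=K\rho^2\sqrt n$ and $w(t)=b\pp t^2$. So with probability at least $1-e^{-x}$,
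\[
\inf_{|u|\le\rho}\sum_i\zeta_i(u)\ge-C\rho^2\sqrt{n(\pp+x)}\ge-Cz\sqrt{z/n}.
\]
On this event, \eqref{decomp} and \eqref{Qb} yield
\[
F(u)\ge-\frac{|\xi|^2}{2}+\frac n2|u-\ub|^2-Cz\sqrt{z/n},\qquad|u|\le\rho .
\]
If $|\xi|^2\le z$ and $|u|=\rho$, the right side is at least $4z-Cz\sqrt{z/n}$, which is positive for small $c$. As $F$ is convex and $F(0)=0$, its minimum is attained and all minimisers lie in the ball. The last display then bounds $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tsecond}]
The gradient of $F$ at $\ub$ need not have a second moment. We therefore linearise each $f_i$ at its own point $u_i$, which is independent of $X_i$. Set
\[
\Phi(u)\eqdef\sum_i\bigl\{f_i(u)-f_i(u_i)-\ip{\nabla f_i(u_i)}{u-u_i}\bigr\}\ge0,\qquad V\eqdef\sum_i\nabla f_i(u_i).
\]
The function $F-\Phi$ is affine with gradient $V$. For a function $\phi$, write
\[
\Delta_\phi(a,a')\eqdef\phi(a)+\phi(a')-2\phi\Bigl(\frac{a+a'}{2}\Bigr).
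\]
Let $r_0=1/(2K)$. On the ball of radius $r_0$ we have $\nabla^2\E f_1\succeq I/2$, so $\E\Delta_F(a,a')\ge n|a-a'|^2/8$ there. Work on the event of Proposition~\ref{Pconvex}, and let $|u|,|\ub|\le r_0$. Since $|u|^2\le2|\ub|^2+2|u-\ub|^2$ and $\pp\le cn$,
\[
\Phi(u)+\Phi(\ub)\ge\Delta_\Phi(u,\ub)=\Delta_F(u,\ub)\ge\frac n{16}|u-\ub|^2-C\pp\Bigl(|\ub|^2+\frac1n\Bigr).
\]
Now $F(u)-F(\ub)=\Phi(u)-\Phi(\ub)+\ip{V}{u-\ub}$, and therefore
\begin{equation}\label{growth}
F(u)-F(\ub)\ge\frac n{32}|u-\ub|^2-\diamondsuit,\qquad
\diamondsuit\eqdef2\Phi(\ub)+\frac{8|V|^2}{n}+C\pp\Bigl(|\ub|^2+\frac1n\Bigr).
\end{equation}
By Lemma~\ref{Lloo} and \eqref{four}, $\E\diamondsuit\le C\pp^2/n$.

Let $\Omega$ be the part of the event of Proposition~\ref{Pconvex} on which $|\ub|\le r_0/2$ and $\diamondsuit<nr_0^2/128$. Markov's inequality and \eqref{four} give $\P(\Omega^c)\le C\pp^2/n^2$. On $\Omega$, \eqref{growth} shows that $F>F(\ub)$ on the sphere $|u|=r_0$. Hence the minimum of $F$ is attained, and each minimiser $\widetilde u$ lies in the ball. Applying \eqref{growth} at $\widetilde u$ gives
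\[
n|\widetilde u-\ub|^2\le32\diamondsuit,\qquad 0\le Z+F(\ub)\le\diamondsuit .
\]
The first bound proves \eqref{fisher}. The second one and Proposition~\ref{Pvalue} prove \eqref{wilks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlower}]
Fix $|\theta|\le1$. Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent standard Gaussian vectors, and write $\E_\gamma$ for the expectation over all of them. For $k\ge1$ put
\[
t_k=2^{-k}\pp^{-1/2},\qquad\sigma_k=t_k/8,\qquad y_k=\theta+\sigma_k\gamma_k .
\]
Let $b_1=b$, $b_k=w(t_k)$ for $k\ge2$, and $\tau_k=b_k(t_k^{-2}+x)^{-1/2}$. Since $w(t)/t$ is nondecreasing, $b_{k+1}\le b_k/2$ and $\tau_{k+1}\le\tau_k/2$. We drop the index $i$ where possible, and define the affine functions
\[
L_1=T_{y_1},\qquad L_k=T_{y_k}-T_{y_{k-1}}\quad(k\ge2).
\]

\emph{Step 1: truncation.} Let $d_0=R(\theta)$ and $d_k=R(\theta)-T_{y_k}(\theta)$. These numbers are nonnegative, and $L_k(\theta)=d_{k-1}-d_k$. With $\tau_0=\infty$, we claim that
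\[
[d_{k-1}-d_k]_{\tau_k}+(d_k\wedge\tau_k)\le d_{k-1}\wedge\tau_{k-1}.
\]
The left side is at most $2\tau_k\le\tau_{k-1}$. If $d_{k-1}-d_k\ge-\tau_k$, it is at most $(d_{k-1}-d_k)+d_k$. Otherwise it is at most $0$. This proves the claim. Summing over $k$, we obtain for every $m$
\begin{equation}\label{chain}
R(\theta)\ge\sum_{k=1}^m[L_k(\theta)]_{\tau_k}.
\end{equation}

\emph{Step 2: second moments.} For a family $Y=(Y_i)$ write $\tn{Y}^2=\sum_i\E\E_\gamma Y_i^2$. By Lemma~\ref{Lgauss}(i), $\tn{h_\theta(s\gamma)}\le4w(\sqrt3s)$. Let $0\le s\le\sigma_k$. The vectors $s\gamma$ and $2\sigma_k\gamma_k-s\gamma$ are centred Gaussian with variance at most $5\sigma_k^2$ in each direction, and $\sqrt{15}\,\sigma_k\le t_{k+1}$. Lemma~\ref{Lgauss}(iii) therefore gives
\begin{equation}\label{tang}
\tn{(T_{y_k}-T_\theta)(\theta+s\gamma)}\le8w(t_{k+1}).
\end{equation}
Since $R\ge0$, we have $T_\theta(\theta+v)\ge-h_\theta(v)$. Hence also $T_\theta(\theta+v)=2R(\theta)-T_\theta(\theta-v)\le2R(\theta)+h_\theta(-v)$. It follows that $\tn{T_\theta(\theta+\sigma_1\gamma)}\le2b+8w(t_2)$. Together with \eqref{tang}, this shows that
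\[
\tn{L_k(\theta+\sigma_k\gamma)}\le16b_k,\qquad k\ge1 .
\]

\emph{Step 3: uniformity in $\theta$.} The variable $L_{i,k}(\theta+\sigma_k\gamma)$ is a function of $R_i$ and of $\omega=(y_{k-1},y_k,\theta+\sigma_k\gamma)$, where the first entry is omitted for $k=1$. Let $\mu_\theta$ be the law of $\omega$. Then
\[
\KL(\mu_\theta\|\mu_0)\le\frac{3}{2\sigma_k^2}=96\,t_k^{-2},\qquad k\le t_k^{-2}.
\]
Given the data and the points $y_j$, the variable $L_{i,k}(\theta+\sigma_k\gamma)$ is symmetric about $L_{i,k}(\theta)$. We apply both parts of Lemma~\ref{Lpac} with $\tau=\tau_k$ and with $x+k$ in place of $x$. With probability at least $1-e^{-x-k}$, for all $|\theta|\le1$ simultaneously,
\[
\sum_i\E_\gamma[L_{i,k}(\theta)]_{\tau_k}\ge\sum_i\E\E_\gamma L_{i,k}(\theta)-\frac{768\,b_k^2}{\tau_k}-97\tau_k(t_k^{-2}+x).
\]
The two error terms add up to $865\,b_k(t_k^{-2}+x)^{1/2}$. These events hold for all $k$ with probability at least $1-e^{-x}$. On their intersection, \eqref{chain} gives
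\[
\sum_iR_i(\theta)\ge\sum_i\E\E_\gamma T_{i,y_m}(\theta)-865\sum_{k\ge1}b_k\bigl(t_k^{-1}+\sqrt x\bigr).
\]
By \eqref{tang} with $s=0$, the first sum on the right tends to $\sum_i\E R_i(\theta)$ as $m\to\infty$. Finally, $\sum_kb_k\le2b$ and $b_1/t_1=2b\sqrt{\pp}$, while for $k\ge2$
\[
\frac{b_k}{t_k}\,\log2\le\int_{t_k}^{2t_k}\frac{w(t)}{t^2}\,dt. \qedhere
\]
\end{proof}

\subsection{Auxiliary results}

From now on $R_i$ is the function in \eqref{fi}, and $R=R_1$.

\begin{lemma}\label{Lmom}
Under $(V\!H)$, for all $u,u'\in\R^N$ and $t>0$,
\begin{align*}
\|R(u)-R(u')\|_2&\le K(|u|+|u'|)|u-u'|, & \|\Delta_R(u,u')\|_2&\le K|u-u'|^2,\\
\|\nabla R(u)-\nabla R(u')\|_2&\le K\sqrt{\pp}\,|u-u'|, & \|J_tR(u)\|_2&\le K\pp t^2 .
\end{align*}
The two bounds on the left also hold for $\zeta_1$.
\end{lemma}

\begin{proof}
For $H\succeq0$ we have $(v^\top Hv')^2\le(v^\top Hv)(v'^\top Hv')$ and $|Hv|^2\le(\tr H)\,v^\top Hv$. So $(V\!H)$ gives
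\[
\|v^\top H_1(u)v'\|_2\le K|v||v'|,\qquad\|H_1(u)v\|_2\le K\sqrt{\pp}\,|v|.
\]
Integration along segments and Minkowski's inequality yield the bounds for $R$, $\nabla R$ and $\Delta_R$. Next, apply It\^o's formula to $h_u\ge0$ along a Brownian motion stopped on leaving a large ball. Fatou's lemma gives
\[
0\le J_tR(u)\le\frac12\int_0^{t^2}\E_\gamma\tr H_1(u+\sqrt s\,\gamma)\,ds ,
\]
and Minkowski's inequality applies again. Centring does not increase $L^2$ norms.
\end{proof}

The next result says that, above a certain scale, the empirical field inherits the strong concavity of its mean.

\begin{proposition}\label{Pconvex}
Under $(V\!H)$, with probability at least $1-C/n^2$, for all $|a|,|a'|\le1$,
\[
\Delta_F(a,a')\ge\E\Delta_F(a,a')-\frac n{32}|a-a'|^2-C\pp\Bigl(|a|^2+|a'|^2+\frac1n\Bigr).
\]
\end{proposition}

\begin{proof}
By \eqref{fi} we may replace $F$ by $\sum_iR_i$. Fix $\rho,s>0$ and $\delta\in(0,1)$, and put
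\[
\sigma^2=\rho^2/(\delta^2n),\qquad m=s^2+\pp\sigma^2,\qquad\tau=m/\delta .
\]
Let $|a|,|a'|\le\rho$ and $|a-a'|\le s$. With independent standard Gaussian vectors $\gamma,\gamma',\gamma''$ define the nonnegative variables
\begin{gather*}
\Delta^\pm=\Delta_R(a\pm\sigma\gamma,\,a'\pm\sigma\gamma'),\\
E^\pm=(R-T_{a+\sigma\gamma''})(a\pm\sigma\gamma),\qquad
\widetilde E^\pm=(R-T_{a'+\sigma\gamma''})(a'\pm\sigma\gamma').
\end{gather*}
A tangent plane lies below $R$, so $R(a+\sigma\gamma)+R(a-\sigma\gamma)\le2R(a)+E^++E^-$, and likewise at $a'$. Using convexity at the midpoint of $a$ and $a'$, we get
\begin{equation}\label{pm}
\Delta^++\Delta^-\le2\Delta_R(a,a')+E^++E^-+\widetilde E^++\widetilde E^- .
\end{equation}
Truncation at $2\tau$ is subadditive on $[0,\infty)$, and $(\Delta^+\wedge\tau)+(\Delta^-\wedge\tau)\le(\Delta^++\Delta^-)\wedge2\tau$. Averaging over the Gaussian vectors and using their symmetry gives
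\begin{equation}\label{pm2}
\Delta_R(a,a')\ge\E_\gamma[\Delta^+]_\tau+\E_\gamma[-E^+]_{2\tau}+\E_\gamma[-\widetilde E^+]_{2\tau}.
\end{equation}

We next bound moments, taken over the data and the Gaussian vectors. By Lemma~\ref{Lgauss}(iii), $E^+\le h_a(\sigma\gamma)+h_a(2\sigma\gamma''-\sigma\gamma)$. So Lemmas~\ref{Lgauss}(i) and \ref{Lmom} give $\|E^\pm\|_2\le C\pp\sigma^2$, and the same holds for $\widetilde E^\pm$. Then \eqref{pm} gives $\|\Delta^+\|_2\le Cm$. Since Jensen gaps are nonnegative,
\[
\E\E_\gamma\Delta^+\ge\E\Delta_R(a,a')-2\,\E J_{\sigma/\sqrt2}R\Bigl(\frac{a+a'}2\Bigr)\ge\E\Delta_R(a,a')-K\pp\sigma^2 .
\]
Each term on the right of \eqref{pm2} depends on $a,a'$ only through two independent Gaussian points. Their joint law has relative entropy at most $\rho^2/\sigma^2=\delta^2n$ with respect to the centred one. Apply Lemma~\ref{Lpac} to each term with $x=\delta^2n$. With probability at least $1-3e^{-\delta^2n}$, for all such $a,a'$,
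\[
n\E\Delta_R(a,a')-\sum_i\Delta_{R_i}(a,a')\le C\Bigl(n\pp\sigma^2+\frac{nm^2}{\tau}+\tau\delta^2n\Bigr)\le C\Bigl(\delta ns^2+\frac{\pp\rho^2}{\delta^2}\Bigr),
\]
where $C$ does not depend on $\delta$. Take a union bound over all integer powers of two $\rho,s\in[1/n,2]$. For given $a,a'$ we can use $\rho\le2\max\{|a|,|a'|,1/n\}$ and $s\le2\max\{|a-a'|,1/n\}$. Choose $\delta$ with $4C\delta\le1/32$. The exceptional probability is at most $3(2+\log_2n)^2e^{-\delta^2n}\le C/n^2$.
\end{proof}

\begin{lemma}\label{Lloo}
Under $(V\!H)$, $(M)$ and $(V\!S)$,
\[
\E h_{1,u_1}(S_1/n)\le C\pp^2/n^2,\qquad\E\Phi(\ub)\le C\pp^2/n,\qquad\E|V|^2\le C\pp^2 .
\]
\end{lemma}

\begin{proof}
Condition on $u_1=u$, which is independent of $X_1$. Let $s_k=2^k\sqrt{\pp}$. Let $A_0=\{|S_1|\le s_0\}$ and $A_k=\{s_{k-1}<|S_1|\le s_k\}$ for $k\ge1$. By $(V\!S)$, $\P(A_k)\le C2^{-5k}$. Lemma~\ref{Lgauss}(ii), the Cauchy--Schwarz inequality and Lemma~\ref{Lmom} give
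\[
\E h_{1,u}(S_1/n)\le7\sum_{k\ge0}\|J_{s_k/n}R(u)\|_2\,\P(A_k)^{1/2}\le C\frac{\pp^2}{n^2}\sum_{k\ge0}4^k2^{-5k/2}.
\]
This proves the first bound. The second one follows from $\Phi(\ub)\le\sum_i\{h_{i,u_i}(S_i/n)+|S_i|^2/(2n^2)\}$.

For the third, $\nabla f_i(u)=-S_i+u+\nabla Q(u)+\nabla\zeta_i(u)$ and $\sum_iu_i=(n-1)\ub$. Thus
\[
V=-\ub+\sum_i\nabla Q(u_i)+\sum_i\nabla\zeta_i(u_i).
\]
The first two terms have $L^2$ norm at most $C\pp$ by \eqref{Qb} and \eqref{four}. By Lemmas~\ref{Lvar} and \ref{Lmom}, the second moment of the last term is at most $K^2\pp\,(n\E|u_1|^2+\E|S_2|^2)\le C\pp^2$.
\end{proof}

\begin{proposition}\label{Pvalue}
Under $(V\!H)$, $(M)$, $(V\!S)$ and $(M\!C)$,
\[
\E\bigl|F(\ub)+\tfrac12|\xi|^2\bigr|\le C\bigl(\pp/\sqrt n+\pp^2/n\bigr).
\]
\end{proposition}

\begin{proof}
Expand each $\zeta_i$ at $u_i$ in \eqref{decomp}:
\[
F(\ub)+\tfrac12|\xi|^2=nQ(\ub)+\sum_i\zeta_i(u_i)+\frac1n\sum_i\ip{\nabla\zeta_i(u_i)}{S_i}+r .
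\]
Here $|r|\le\sum_i\{h_{i,u_i}(S_i/n)+K|S_i|^2/n^2\}$, so $\E|r|\le C\pp^2/n$ by Lemma~\ref{Lloo}. We treat the other three terms in turn.

\emph{First term.} Letting $u\to0$ along rays in $(M\!C)$ and \eqref{Qb} shows that $|\mathcal T(u,u,u)|\le K|u|^3$. The $S_i$ are independent and centred, so $\E\mathcal T(\ub,\ub,\ub)=n^{-2}\E\mathcal T(S_1,S_1,S_1)$. Therefore
\[
n|\E Q(\ub)|\le K\E|S_1|^3/n+Kn\E|\ub|^4\le C\pp^2/n .
\]
The Efron--Stein inequality, \eqref{Qb} and $\|\BB\|\le K$ give
\[
\Var\{nQ(\ub)\}\le n^3\E\{Q(\ub)-Q(u_1)\}^2\le2n\E\ip{\nabla Q(u_1)}{S_1}^2+\frac{K^2\E|S_1|^4}{n}\le\frac{C\pp^2}{n}.
\]

\emph{Second term.} By Lemmas~\ref{Lvar} and \ref{Lmom} and by \eqref{four}, its second moment is at most
\[
K^2n\E|u_1|^4+K^2\E\bigl[(|u_1|+|u_{12}|)^2|S_2|^2\bigr]\le C\pp^2/n .
\]

\emph{Third term.} By \eqref{fi}, $\kappa(u)=\E\ip{\nabla\zeta_1(u)}{S_1}$. Write
\[
\ip{\nabla\zeta_i(u)}{S_i}=\kappa(u)+\phi(X_i,u)+\phi'(X_i,u),
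\]
where $\phi$ and $\phi'$ are the parts of the left side on $\{|S_i|\le\sqrt n\}$ and on $\{|S_i|>\sqrt n\}$, each centred for fixed $u$. The map $u\mapsto\phi(X_1,u)$ vanishes at $0$ and is $K\sqrt{n\pp}$-Lipschitz in $L^2$. By Lemma~\ref{Lvar}, $n^{-1}\sum_i\phi(X_i,u_i)$ has second moment at most $C\pp^2/n$. Next,
\[
\E|\phi'(X_1,u_1)|\le2\|\nabla\zeta_1(u_1)\|_2\bigl(\E|S_1|^4/n\bigr)^{1/2}\le C\pp^2/n .
\]
Finally, Lemma~\ref{Lmom} gives $|\kappa(u)|\le K^2\pp|u|$, so $|a_0|\le K^2\pp$. By $(M\!C)$, the average $n^{-1}\sum_i\kappa(u_i)$ differs from $(1-1/n)\ip{a_0}{\ub}$ by at most $C\pp^2/n$ in $L^1$. It remains to note that $\|\ip{a_0}{\ub}\|_2\le|a_0|\sqrt{K/n}\le C\pp/\sqrt n$.
\end{proof}

\section{Appendix}

\subsection{Convex functions of a Gaussian vector}

\begin{lemma}\label{Lgauss}
Let $h\ge0$ and $R$ be finite convex functions on $\R^N$.
\begin{enumerate}
\item[(i)] $\{\E h(\gamma)^2\}^{1/2}\le4\,\E h(\sqrt3\,\gamma)$.
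\item[(ii)] If $|v|\le t$, then $h(v)\le7\,\E h(t\gamma)$.
\item[(iii)] For all $\theta,u,v$, it holds $-h_\theta(2u-v)\le(T_{\theta+u}-T_\theta)(\theta+v)\le h_\theta(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity, $h(y)\le\max_\pm h(y\pm\sqrt2\,\gamma)$. Hence
\[
h(y)^{1/2}\le2\,\E h(y+\sqrt2\,\gamma)^{1/2}=2\,\mathcal U\phi(y),
\]
where $\phi=h(\sqrt3\,\cdot)^{1/2}$ and $\mathcal U\phi(y)=\E\phi(y/\sqrt3+\sqrt{2/3}\,\gamma)$. By the hypercontractivity theorem of \citet{Ne}, $\mathcal U$ is a contraction from $L^2$ to $L^4$ of the standard Gaussian measure. This gives the claim.

(ii) Let $a$ be a subgradient of $h$ at $v$. On the event $\ip{a}{\gamma}\ge|a|$ we have $h(t\gamma)\ge h(v)+\ip{a}{t\gamma-v}\ge h(v)$. This event has probability more than $1/7$.

(iii) The function $A(v)=(T_{\theta+u}-T_\theta)(\theta+v)$ is affine, $A\le h_\theta$, and $A(u)=h_\theta(u)\ge0$. So $A(v)=2A(u)-A(2u-v)\ge-h_\theta(2u-v)$.
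\end{proof}

\subsection{Some results for sums of independent variables}

The first lemma is a PAC-Bayesian bound with a logarithmic influence function, in the manner of \citet{CG}. Such bounds were combined with chaining by \citet{AB}. Put
\[
\psi_\tau(y)\eqdef-\tau\log(1-y/\tau+3y^2/\tau^2).
\]

\begin{lemma}\label{Lpac}
\begin{enumerate}
\item[(i)] For all real $m,y$ it holds $\psi_\tau(m+y)+\psi_\tau(m-y)\le2[m]_\tau$. In particular $\psi_\tau(m)\le[m]_\tau$.
\item[(ii)] Let $Y_1(\omega),\dots,Y_n(\omega)$ be independent jointly measurable random functions, let $\mu_0$ be a fixed probability law for $\omega$, and let $\tau,x>0$. With probability at least $1-e^{-x}$, every law $\mu$ with $\sum_i\int\E Y_i^2\,d\mu<\infty$ satisfies
\[
\sum_i\int\psi_\tau(Y_i)\,d\mu\ge\sum_i\int\Bigl(\E Y_i-\frac3\tau\E Y_i^2\Bigr)d\mu-\tau\{\KL(\mu\|\mu_0)+x\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
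(i) Let $a=-(m+y)/\tau$, $a'=-(m-y)/\tau$ and $s=a+a'$. We have $3(a^2+a'^2)+aa'\ge7s^2/4$ and $9a^2a'^2+3aa's\ge-s^2/4$. Hence
\[
(1+a+3a^2)(1+a'+3a'^2)\ge1+s+\tfrac32s^2\ge\exp([s]_2).
\]
Take logarithms and multiply by $-\tau$.

(ii) Let $W(\omega)=\sum_i\{-\psi_\tau(Y_i)/\tau-\log\E e^{-\psi_\tau(Y_i)/\tau}\}$. Then $\E\int e^Wd\mu_0\le1$, so $\int e^Wd\mu_0\le e^x$ with probability at least $1-e^{-x}$. On this event the Donsker--Varadhan inequality gives $\int Wd\mu\le\KL(\mu\|\mu_0)+x$ for all $\mu$ as in the statement. Now use $\log\E e^{-\psi_\tau(Y_i)/\tau}\le-\E Y_i/\tau+3\E Y_i^2/\tau^2$.
\end{proof}

The next bound is a standard device in the theory of algorithmic stability; compare \citet{BE}.

\begin{lemma}\label{Lvar}
Let $\phi$ be measurable with values in a Euclidean space, and let $\E\phi(X_1,u)=0$ for every $u$. Then
\[
\E\Bigl|\sum_i\phi(X_i,u_i)\Bigr|^2\le n\E|\phi(X_1,u_1)|^2+n^2\E|\phi(X_1,u_1)-\phi(X_1,u_{12})|^2 .
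\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Write $U_i=\phi(X_i,u_i)$ and $U_i^j=\phi(X_i,u_{ij})$ for $j\ne i$. Both have mean zero when integrated over $X_i$ alone, and $U_i^j$ does not depend on $X_j$. Hence $\E\ip{U_i}{U_j}=\E\ip{U_i-U_i^j}{U_j-U_j^i}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The following lemma uses the coupling of \citet{Ma}. \citet{Sa} proves closely related bounds for suprema.

\begin{lemma}\label{Lcoupling}
Let $Z(X)=\max_{u\in U}\sum_i\phi(X_i,u)$ be integrable, where $U\subset\R^N$ is compact and $\phi$ is measurable and continuous in $u$. Let $A$ be an event of positive probability. Suppose that for all $u\in U$ we have $n\E\phi(X_1,u)^2\le v$, and $\sum_i\phi(X_i,u)_+^2\le v$ on $A$. Then
\[
\E[Z\mid A]\le\E Z+2\sqrt{v\log\{1/\P(A)\}} .
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $X_1$, and let $X'$ have the law of $X$ given $A$. Let $q_i$ be the $P$-density of $X_i'$ given $X'_{<i}$. Put
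\[
a_i=\bigl(1-1/q_i(X_i')\bigr)_+,\qquad d_i=\int(1-q_i)_+\,dP=\E[a_i\mid X'_{<i}],\qquad e_i^2=\int(1-q_i)_+^2\,dP .
\]
Given $X'$, and independently over $i$, set $X_i''=X_i'$ with probability $1-a_i$. Otherwise draw $X_i''$ from the $P$-density $(1-q_i)_+/d_i$. Given $(X'_{<i},X''_{<i})$, the variable $X_i''$ has density $(q_i\wedge1)+(1-q_i)_+=1$. So $X''$ has the law of $X$.

Evaluate both sums at a maximiser for $X'$ and use the Cauchy--Schwarz inequality. With the convention $0/0=0$,
\[
\E[Z(X')-Z(X'')\mid X']\le\sqrt v\,\Bigl(\sum_ia_i^2\Bigr)^{1/2}+\sqrt{v/n}\,\sum_i\frac{a_ie_i}{d_i}.
\]
Taking expectations and using $\E[a_ie_i/d_i]=\E e_i$, we get
\[
\E[Z\mid A]-\E Z\le\Bigl\{2v\sum_i(\E a_i^2+\E e_i^2)\Bigr\}^{1/2}.
\]
Now $\E[a_i^2\mid X'_{<i}]=\int(q_i-1)_+^2q_i^{-1}\,dP$, and $(q-1)_+^2/q+(1-q)_+^2\le2(q\log q-q+1)$. By the chain rule for relative entropy, the last sum is at most $2\sum_i\E\int q_i\log q_i\,dP=2\log\{1/\P(A)\}$.
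\end{proof}

\subsection{Deviation probability for a sub-Gaussian score}

The first bound below follows from \citet{HKZ} and the second from \citet{KL}. They are used only to pass from \eqref{main} to \eqref{mainsg}, where $\tr\BB\le K^2\pp$ and $\|\BB\|\le K$.

\begin{lemma}\label{Lscore}
Suppose that $\log\E\exp\ip{v}{S_1}\le Kv^\top\BB v$ for all $v$, and let $x\ge1$. Each of the inequalities
\[
|\xi|^2\le C(\tr\BB+\|\BB\|x),\qquad
\Bigl\|\frac1n\sum_iS_iS_i^\top\Bigr\|\le C\Bigl(\|\BB\|+\frac{\tr\BB+\|\BB\|x}{n}\Bigr)
\]
holds with probability at least $1-e^{-x}$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Andresen(2014)]{An}
A.~Andresen. A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709, 2014.

\bibitem[Audibert and Bousquet(2007)]{AB}
J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8, 2007.

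\bibitem[Belomestny and Spokoiny(2013)]{BS}
D.~Belomestny and V.~Spokoiny. Concentration inequalities for smooth random fields. arXiv:1307.1565, 2013.

\bibitem[Boucheron and Massart(2011)]{BM}
S.~Boucheron and P.~Massart. A high-dimensional Wilks phenomenon. \emph{Probab. Theory Related Fields} 150, 2011.

\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.

\bibitem[Brunel(2025)]{Br}
V.-E.~Brunel. Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612, 2025.

\bibitem[Carmon et al.(2024)]{CLY}
D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \emph{Proc. AISTATS}, 2024.

\bibitem[Catoni and Giulini(2017)]{CG}
O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

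\bibitem[Hjort and Pollard(1993)]{HP}
N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

\bibitem[Hsu et al.(2012)]{HKZ}
D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.

\bibitem[Koltchinskii and Lounici(2017)]{KL}
V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.

\bibitem[Marton(1996)]{Ma}
K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem[Mendelson(2018)]{Me}
S.~Mendelson. Learning without concentration for general loss functions. \emph{Probab. Theory Related Fields} 171, 2018.

\bibitem[Nelson(1973)]{Ne}
E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem[Niemiro(1992)]{Ni}
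W.~Niemiro. Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1992.

\bibitem[Oliveira(2016)]{Ol}
R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem[Ostrovskii and Bach(2021)]{OB}
D.~Ostrovskii and F.~Bach. Finite-sample analysis of $M$-estimators using self-concordance. \emph{Electron. J. Stat.} 15, 2021.

\bibitem[Portnoy(1988)]{Po}
S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 1988.

\bibitem[Samson(2007)]{Sa}
P.-M.~Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 43, 2007.

\bibitem[Spokoiny(2012)]{S12}
V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2012.

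\bibitem[Spokoiny(2017)]{S17}
V.~Spokoiny. Penalized maximum likelihood estimation and effective dimension. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 2017.

\bibitem[Spokoiny(2022)]{S22}
V.~Spokoiny. Finite samples inference and critical dimension for stochastically linear models. arXiv:2201.06327, 2022.

\bibitem[van Handel(2025)]{vH}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\end{thebibliography}

\end{document}
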